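# Sharpness Can Replace Monotonicity: The Optimal Ratio for Submodular Functions of Arbitrary Sign

Claude

*Autonomous unpublished manuscript*

## Abstract

Torrico, Singh and Pokutta introduced sharpness to explain why the greedy algorithm performs well on monotone submodular functions. Their condition bounds from below the average marginal value of the missing optimal elements, at every feasible set. We ask what this condition guarantees on its own, when the function is neither monotone nor non-negative.

We measure the lower bound by a parameter $\sigma\le1$ that may be negative, so that every normalized submodular function is covered. We prove that the optimal approximation ratio under a cardinality constraint is
$$\max_{0\le t\le1}\Big\{\sigma t+(1-\sigma)\frac{1-(1-t)^{\varphi+2}}{\varphi+2}\Big\},$$
where $\varphi$ is the golden ratio. A polynomial-time algorithm comes within $\epsilon$ of this ratio without knowing $\sigma$, and any fixed improvement requires exponentially many queries. In particular, if the average marginal value is merely non-negative, greedy has no constant guarantee, while the optimal ratio is $(5-\sqrt5)/10\approx0.276$.

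## 1 Introduction

Approximation guarantees for submodular maximization usually rest on a second assumption besides diminishing returns. For monotone functions, greedy achieves the optimal factor $1-1/e$ under a cardinality constraint (Nemhauser et al., 1978; Nemhauser and Wolsey, 1978). For non-negative functions, smaller constants are achievable. Natural objectives such as coverage minus cost, or the log-determinant of a kernel submatrix, have neither property. Without further assumptions no constant factor is possible.

Torrico et al. (2020) brought *sharpness* from continuous optimization to this problem, and used it to improve the greedy guarantee for monotone functions. In continuous optimization, gradient inequalities of this kind have a second use: they can take the place of a structural assumption such as convexity. This suggests a question. *Can sharpness take the place of monotonicity and non-negativity, and what ratio does it then allow?*

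The classical analyses do not answer it. They bound from below the value of the union of the current solution and an optimal one. That union may have twice the permitted size, where sharpness says nothing and the function may be arbitrarily negative.

We answer the question for the sharpness exponent $\theta=1$. Specifically, we (1) extend the condition to a signed parameter that every instance has; (2) give an algorithm that adapts to this parameter; and (3) prove that its guarantee is optimal for every value of the parameter.

### 1.1 Problem Formulation

Let $V$ be a set of $n$ elements and let $f:2^V\to\mathbb R$ satisfy $f(\emptyset)=0$. Write $f_S(e)=f(S+e)-f(S)$. We assume that $f$ is *submodular*, that is, $f_S(e)\ge f_T(e)$ whenever $S\subseteq T\subseteq V-e$. We assume nothing about the signs of its values or marginals. Given $1\le k\le n$, the problem is
$$\mathrm{OPT}=\max\{f(S):|S|\le k\}.\tag{P}$$
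The function is accessed through a value oracle, and real arithmetic has unit cost. We write $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$.

For $c\ge1$ and $\theta\in(0,1]$, Torrico et al. call a monotone submodular function *$(c,\theta)$-monotonic sharp* if some optimal solution $S^*$ satisfies
$$\sum_{e\in S^*\setminus S}f_S(e)\ge\Big(\frac{|S^*\setminus S|}{kc}\Big)^{1/\theta}\mathrm{OPT}\qquad\text{for all }|S|\le k.\tag{1}$$
They prove that greedy then achieves the factor $1-(1-\theta/c)^{1/\theta}$, which is $1/c$ when $\theta=1$.

### 1.2 Our Contributions and Results

#### 1.2.1 Signed Sharpness

**Definition 1 (Signed Sharpness).** Let $\sigma\in(-\infty,1]$. A submodular function $f:2^V\to\mathbb R$ is *$\sigma$-sharp* if some optimal solution $S^*$ of (P) satisfies
$$\sum_{e\in S^*\setminus S}f_S(e)\ge\sigma\,\frac{|S^*\setminus S|}{k}\,\mathrm{OPT}\qquad\text{for all }|S|\le k.\tag{2}$$

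For $\sigma=1/c$, this is (1) with $\theta=1$. For $\sigma=0$, it says that the missing optimal elements do no harm on average. Every instance is $\sigma$-sharp for some $\sigma$: if $\mathrm{OPT}>0$ take $\sigma$ sufficiently negative, and otherwise take $S^*=\emptyset$.

Let $\varphi=(1+\sqrt5)/2$, and define
$$D(t)=\frac{1-(1-t)_+^{\varphi+2}}{\varphi+2},\qquad g_\sigma(t)=\sigma t+(1-\sigma)D(t),\qquad\rho(\sigma)=\max_{0\le t\le1}g_\sigma(t).$$

**Theorem 1.** There is a randomized algorithm that, given $f$, $k$ and $\epsilon\in(0,1)$, runs in time polynomial in $n$ and $1/\epsilon$, queries only feasible sets, and returns a feasible set $S$ such that
$$\mathbb E f(S)\ge(\rho(\sigma)-\epsilon)\,\mathrm{OPT}$$
for every $\sigma$ for which $f$ is $\sigma$-sharp.

The function $g_\sigma$ is concave. Its maximizer on $[0,1]$ is $t^*=1$ for $\sigma\ge0$, and $t^*=1-\big(\tfrac{-\sigma}{1-\sigma}\big)^{1/\varphi^2}$ for $\sigma<0$. Substitution gives
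$$\rho(\sigma)=\frac{5-\sqrt5}{10}+\frac{5+\sqrt5}{10}\,\sigma t^*.$$

| $\sigma$ | $1$ | $1/2$ | $0$ | $-1$ | $\to-\infty$ |
|---|---|---|---|---|---|
| $\rho(\sigma)$ | $1$ | $0.638$ | $0.276$ | $0.108$ | $\sim1/(2\varphi^2\lvert\sigma\rvert)$ |

Thus $\rho(1/c)>1/c$ for every $c>1$. At $\theta=1$, Theorem 1 removes two hypotheses from the theorem of Torrico et al. and improves its factor.

#### 1.2.2 Optimality

**Theorem 2.** For every $\sigma<1$ and $\epsilon>0$ there is an integer $C$ such that the following holds for all sufficiently large $k$ and $n=Ck$. For every randomized algorithm that makes at most $2^k$ queries, feasible or not, there is a $\sigma$-sharp instance on which its output $S$ satisfies
$$\mathbb Ef(S)\le(\rho(\sigma)+\epsilon)\,\mathrm{OPT}.$$

Section 4 gives three extensions. For $\sigma\ge1/\varphi$ the hard instances can be made monotone, so in that range dropping monotonicity costs nothing. For $\sigma\le0$ the ratio $\rho(\sigma)$ is also achievable under a matroid constraint. For condition (1) with $\theta<1$ we obtain a constant factor and an upper bound, which do not match in general.

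### 1.3 Related Work

The closest work is Torrico et al. (2020). Balkanski et al. (2021) and Rubinstein and Zhao (2022) compare sharpness with other explanations of the performance of greedy, again for monotone functions. We know of no earlier approximation guarantee based on (1) or (2) for functions of arbitrary sign.

**Non-monotone functions.** Krause et al. (2008) observed that greedy needs only approximate monotonicity on sets of size up to $2k$. Mualem and Feldman (2022) give guarantees for non-negative functions in terms of a monotonicity ratio. For general non-negative functions, Chen et al. (2026) characterize the optimal ratio under a matroid constraint. Even under a cardinality constraint, the ratio $0.471$ is out of reach (Aggarwal and Lu, 2026). Theorem 1 passes this barrier for $\sigma\ge0.27$, without non-negativity.

**Negative values.** For the sum of a non-negative submodular function and a linear function, guarantees with separate coefficients on the two parts are known (Sviridenko et al., 2017; Harshaw et al., 2019; Bodek and Feldman, 2022). Chen and Kuhnle (2026) extend curvature to arbitrary submodular functions. They show that greedy with deletions achieves $(1-e^{-\gamma})/\gamma$, where $\gamma\ge1$ bounds the curvature along its trajectory. This guarantee can be $O(1/k)$ on $0$-sharp functions; see Section 2.3.

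**Techniques.** Our algorithm uses the non-oblivious local search of Filmus and Ward (2014) with a new weight function, and it ends with greedy with deletions, as in Chen and Kuhnle. Theorem 2 hides a random optimal set, following Nemhauser and Wolsey (1978) and Vondrák (2013). Chen et al. (2026) develop a general duality between first-order inequalities and such hidden-set instances in the non-negative setting. Our search for an extremal separately concave function was guided by the method of Burkholder (1984). The new ingredients are the comparison inequality of Lemma 4 and the function of Lemma 6.

## 2 Analysis of Signed Sharpness

In this section we prove Theorem 1. Put $\kappa=1/\varphi$. We use the identities
$$\varphi^2=\varphi+1,\qquad\varphi-\kappa=1,\qquad\kappa+\kappa^2=1,\qquad\varphi+2=\sqrt5\,\varphi.$$
Let $v=\max_ef(\{e\})$. If $v\le0$, the empty set is optimal, so we assume $v>0$. We begin with some basic facts.

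**Lemma 1.**

1. For $t>0$ we have $0<D(t)<t$ and $g_\sigma'(t)\le1$. The function $\rho$ is continuous and takes values in $[0,1]$.
2. We have $v\le\mathrm{OPT}$, and $f(A)-|A|v\le f(T)\le|T|v$ whenever $T\subseteq A$.

*Proof.* The bounds in the first item follow from $D'(t)=(1-t)_+^{\varphi+1}$. Continuity holds because $g_\sigma(t)$ is $1$-Lipschitz in $\sigma$ for each $t\in[0,1]$. The second item holds because singletons are feasible and every marginal is at most $v$. ∎

### 2.1 The Algorithm

Fix $t\in(0,1)$. For $z\in[0,1]$, let $J(z)=1$ if $z>1-t$ and $J(z)=0$ otherwise. Define
$$s(z)=\frac{J(z)}{\sqrt5}\Big(1-\Big(\frac{1-t}{z}\Big)^{\varphi+2}\Big),\qquad L(z)=\int_z^1\frac{s(\xi)}{\xi}\,d\xi,\qquad w=J+L-s,$$
with $s(0)=0$. The function $s$ is Lipschitz and non-decreasing, and $0\le s\le J/\sqrt5$.

**Lemma 2.**

1. For $z\ne1-t$ we have $zL'=-s$ and $z(s'-L')=\varphi J-\varphi^2s\ge0$. Also $\kappa s(1)=D(t)$.
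2. We have $(1-z)s\le L\le\ln(1/z)$ and $\int_0^1zL\,dz=\frac12\int_0^1zs\,dz$.
3. If $1/N\le t\le1-1/N$, then $1/W\le w\le W$, where $W=5N^2$.

*Proof.*

1. Differentiation gives $zs'=\varphi J-(\varphi+2)s$. Add $-zL'=s$, and note that both terms are non-negative. The last identity is $\kappa/\sqrt5=1/(\varphi+2)$.
2. For $\xi\ge z$ we have $s(z)\le s(\xi)/\xi\le1/\xi$. The integral identity follows by exchanging the order of integration.
3. We have $w\le1+L(1-t)\le1+\ln N$. For $z>1-t$ we have $w\ge1-1/\sqrt5$. For $z\le1-t$ we have $w=L(1-t)\ge t^2/(2\sqrt5)$, since $\sqrt5\,s(\xi)\ge\xi-(1-t)$. ∎

Let $A_y$ be a random subset of $A$ that contains each element independently with probability $y$. The local search is guided by the potential
$$\Phi_t(A)=\int_0^1\frac{w(1-y)}{y}\,\mathbb Ef(A_y)\,dy.$$
We add to $V$ a set of $k$ dummy elements that $f$ ignores. This preserves submodularity and (2). Dummies are dropped from the output.

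> **Algorithm 1.** Let $N=\lceil5/\epsilon\rceil$. For each $m\in\{1,\dots,k\}$ and $t\in\{1/N,\dots,1-1/N\}$:
>
> 1. Find a set $A$ of size $m$ such that
> $$\Phi_t(A-a+b)\le\Phi_t(A)+\frac{v}{Nk}\qquad\text{for all }a\in A,\ b\notin A.\tag{3}$$
> 2. Repeat $N^2$ times. Order $A$ uniformly at random, and let $\delta_e$ be the marginal value of $e$ with respect to its predecessors. For each $j=0,\dots,m$, run Complete on the $j$ elements with the largest $\delta_e$.
>
> Return the best set produced by Complete.
>
> **Complete$(B)$.** Set $S=B$, perform at most $k$ rounds, and return $S$. In each round, first delete elements one at a time as long as a deletion strictly increases $f(S)$. Then stop if $|S|=k$ or no element has positive marginal value. Otherwise add an element of largest marginal value.

Step 1 needs some care, since rare and very negative values of $f$ could defeat sampling.

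**Lemma 3.** Step 1 can be implemented in time polynomial in $n$ and $N$, with feasible queries only, so that (3) holds with probability at least $1-1/N$.

*Proof.* Give the elements of $A$ independent uniform labels $U_e\in[0,1]$. Let $U_{(j)}$ be the $j$-th smallest label, and let $T_j$ consist of the $j$ elements with the smallest labels. The set $T_j$ is uniform and independent of $U_{(j)}$, whose density is $j\binom mjy^{j-1}(1-y)^{m-j}$. Hence
$$\Phi_t(A)=\mathbb E\sum_{j=1}^m\frac{w(1-U_{(j)})}{j}f(T_j).\tag{4}$$
Each term is at most $Wv$, so $\Phi_t(A)\le Wmv$. If $f(A)<0$, the last term is at most $f(A)/(Wm)$.

Call $A$ *admissible* if $f(A)\ge-(Wm)^2v$. By the previous paragraph, inadmissible sets have negative potential. For admissible sets, Lemma 1 bounds the absolute value of the sum in (4) by $v\cdot\mathrm{poly}(k,N)$. By Hoeffding's inequality, polynomially many samples estimate their potential to within $\eta=v/(5Nk)$, with any prescribed inverse-polynomial failure probability.

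Start from $m$ dummies, which have potential $0$. Swap to an admissible set whenever the estimated gain exceeds $3\eta$. If all estimates are accurate, each swap gains more than $\eta$, so there are at most $Wmv/\eta$ swaps. We stop after that many in any case. At the end, swaps to admissible sets gain at most $5\eta$, and swaps to inadmissible sets lose. A union bound over the estimates completes the proof. ∎

### 2.2 The Comparison Inequality

Suppose that $f$ is $\sigma$-sharp. Put $O=S^*$, $m=|O|$, and
$$\mu=\frac{\sigma\,\mathrm{OPT}}{k},\qquad h(S)=f(S)-\mu|S|.$$
The function $h$ is submodular, and (2) becomes
$$\sum_{e\in O\setminus S}h_S(e)\ge0\qquad\text{for all }|S|\le k.\tag{5}$$

Let $A$ be any set of size $m$. Pair the elements $a_i$ of $A\setminus O$ arbitrarily with the elements $o_i$ of $O\setminus A$, and put
$$\Delta=\sum_i\big[\Phi_t(A-a_i+o_i)-\Phi_t(A)\big].$$
The next lemma compares $A$ with $O$. Its proof applies (5) to random sets that contain at most one element of each pair, and so never needs the value of $A\cup O$.

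**Lemma 4.** There are functions $\lambda_e:[0,1]\to[0,1]$, for $e\in A$, such that $\int_0^1\lambda_e\le t$ and
$$\sum_{e\in A}\int_0^1\lambda_e(z)\,\mathbb E\big[h_{A_{1-z}-e}(e)\big]\,dz\ge D(t)h(O)-\Delta.$$

*Proof.* **An extension of $h$.** Partition $A\cup O$ into blocks: the pairs $\{a_i,o_i\}$ and the singletons of $A\cap O$. Consider vectors $x\ge0$ whose sum on each block is at most $1$. Let $X$ contain at most one element from each block, chosen independently across blocks, with $\Pr(e\in X)=x_e$. Put $H(x)=\mathbb Eh(X)$.

The function $H$ is a polynomial. If $X^e$ denotes $X$ with the block of $e$ removed, then $\partial_eH(x)=\mathbb Eh_{X^e}(e)$. When $x\le x'$, we can obtain $X$ from $X'$ by random deletions. Submodularity therefore gives
$$\nabla H(x)\ge\nabla H(x'),\qquad H(x')-H(x)\le\langle\nabla H(x),x'-x\rangle\qquad(x\le x').\tag{6}$$
In particular, $H$ is concave along non-negative directions.

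We always have $|X|\le m$, and the event $e\notin X$ is independent of $X^e$. By submodularity and (5),
$$\sum_{e\in O}(1-x_e)\,\partial_eH(x)\ge\mathbb E\sum_{e\in O\setminus X}h_X(e)\ge0.\tag{7}$$

**Three curves.** For $z\in[0,1]$, define points $P\le Q\le R$ with the following coordinates.

| | on $O\setminus A$ | on $A\setminus O$ | on $A\cap O$ |
|---|---|---|---|
| $P(z)$ | $0$ | $1-z$ | $1-z$ |
| $Q(z)$ | $\kappa z$ | $1-z$ | $1-z+\kappa z^2$ |
| $R(z)$ | $\kappa z$ | $1-\kappa z$ | $1-z+\kappa z^2$ |

All three lie in the domain of $H$. Write $p_e\ge q_e\ge r_e$ for the values of $\partial_eH$ at $P,Q,R$. Applying (7) at $R$ and dividing by $1-\kappa z$ gives
$$\sum_{e\in O\setminus A}r_e+z\sum_{e\in A\cap O}r_e\ge0.\tag{8}$$

Consider the Lipschitz function
$$\Psi(z)=(L-s)H(P)+(\varphi L+s)H(Q)-\varphi^2L\,H(R).$$
The three weights sum to zero and the three points coincide at $z=0$, so $\Psi(0)=0$. At $z=1$ we have $L=0$, $P=0$ and $Q=\kappa\mathbf 1_O$. By concavity,
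$$\Psi(1)=s(1)H(\kappa\mathbf 1_O)\ge\kappa s(1)h(O)=D(t)h(O).\tag{9}$$

**The derivative of $\Psi$.** By Lemma 2, for $z\notin\{0,1-t\}$,
$$\begin{aligned}\Psi'={}&\frac{\varphi J-\varphi^2s}{z}\big(H(Q)-H(P)\big)+\frac{\varphi^2s}{z}\big(H(R)-H(Q)\big)\\&+(L-s)\langle p,P'\rangle+(\varphi L+s)\langle q,Q'\rangle-\varphi^2L\langle r,R'\rangle.\end{aligned}$$
Both fractions are non-negative. Using (6), bound the two differences by $\langle p,Q-P\rangle$ and $\langle q,R-Q\rangle$. Then add $\varphi L$ times the left side of (8). This gives
$$\Psi'\le\sum_e(\alpha_ep_e+\beta_eq_e+\gamma_er_e),$$
with the following coefficients, where $\lambda=z\big(J+\kappa^2(L-s)\big)$.

| $e$ in | $\alpha_e$ | $\beta_e$ | $\gamma_e$ | sum |
|---|---|---|---|---|
| $O\setminus A$ | $J-\varphi s$ | $L+\kappa s$ | $0$ | $w$ |
| $A\setminus O$ | $s-L$ | $-\varphi L$ | $\varphi L$ | $J-w$ |
| $A\cap O$ | $z(J-\varphi s)+s-L$ | $(2\kappa z-1)(\varphi L+s)$ | $\varphi L(\varphi-z)$ | $\lambda$ |

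In each row, $\gamma_e\ge0$ and $\beta_e+\gamma_e\ge0$. For the last row, the second claim follows from $L\ge(1-z)s$:
$$\beta_e+\gamma_e=(2\kappa z-1)s+(1+\kappa^2z)L\ge(2\kappa-1)zs\ge0.$$
We may therefore replace $r_e$ by $q_e$, and then $q_e$ by $p_e$. Put $\lambda_e=J$ on $A\setminus O$ and $\lambda_e=\lambda$ on $A\cap O$. We obtain
$$\Psi'\le w\sum_i(p_{o_i}-p_{a_i})+\sum_{e\in A}\lambda_ep_e.\tag{10}$$

**Integration.** At $P(z)$ the random set $X$ is $A_y$, with $y=1-z$. Hence $p_e=\mathbb Eh_{A_y-e}(e)$ for $e\in A$, and
$$\mathbb Ef\big((A-a_i+o_i)_y\big)-\mathbb Ef(A_y)=y\,(p_{o_i}-p_{a_i}),$$
because the shift by $\mu$ cancels. So the first term of (10) integrates to $\Delta$, and (9) gives the claimed inequality.

It remains to check the conditions on $\lambda_e$. They are clear for $J$. We have $\lambda\ge0$ since $s\le J$, and $\lambda\le z+z\ln(1/z)\le1$. Finally, Lemma 2 gives $\int z(L-s)\le0$, so $\int\lambda\le\int J=t$. ∎

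### 2.3 Proof of Theorem 1

When $\mu>0$, the procedure Complete recovers the linear term that we subtracted from $f$.

**Lemma 5.** If $|B|\le k$, then Complete$(B)$ returns a feasible set $S$ with $f(S)\ge f(B)$. If $\mu>0$, then also $f(S)\ge\min\{\mathrm{OPT},\,h(B)+k\mu\}$.

*Proof.* The first statement is immediate. Suppose that $S\supseteq O$ after the deletions of some round. Then
$$f(S)-f(O)\ge\sum_{e\in S\setminus O}f_{S-e}(e)\ge0,$$
and the output is optimal.

Otherwise, (5) provides an element of marginal value at least $\mu>0$ in every round. No addition or deletion then decreases $h$. If the procedure stops with $|S|=k$, then $f(S)=h(S)+k\mu\ge h(B)+k\mu$. If not, it makes $k$ additions, and $f(S)\ge f(B)+k\mu\ge h(B)+k\mu$. ∎

*Proof of Theorem 1.* The claims on time and queries follow from Lemma 3. The output has non-negative value, because the algorithm tries $j=0$. Scale $f$ so that $\mathrm{OPT}=1$.

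If $t^*<1/N$, then $\rho(\sigma)<\epsilon$ and there is nothing to prove. Otherwise, take a grid point $t\in[t^*-1/N,t^*]$. By Lemma 1, $g_\sigma(t)\ge\rho(\sigma)-1/N$. Consider the iteration with this $t$ and $m=|O|$, and suppose that (3) holds. Then $\Delta\le1/N$.

Generate the random order of $A$ by independent uniform labels $U_e$. Put
$$B=\{e\in A:\delta_e>\mu_+\},\qquad Z=\sum_{e\in A}(\delta_e-\mu_+)_+.$$
The algorithm runs Complete on $B$. By submodularity, $f(B)\ge\sum_{e\in B}\delta_e$, so
$$0\le Z\le f(B)-\mu_+|B|\le1.$$

Given $U_e=1-z$, the predecessors of $e$ are distributed as $A_{1-z}-e$. Hence the term of $e$ in Lemma 4 equals
$$\mathbb E\big[\lambda_e(1-U_e)\cdot(\delta_e-\mu)\big]\le\mathbb E(\delta_e-\mu_+)_++t\mu_-,$$
where $\lambda_e$ is evaluated at $1-U_e$. Summing over $e\in A$ gives
$$\mathbb EZ\ge D(t)(1-\mu m)-tm\mu_--1/N.$$
Since $Z\in[0,1]$, the event $Z\ge\mathbb EZ-1/N$ has probability at least $1/N$. It occurs in one of the $N^2$ repetitions, except with probability at most $e^{-N}\le1/N$. Consider such a repetition.

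If $\sigma\le0$, then $\mu m\ge\sigma$, and since $t\ge D(t)$,
$$f(B)\ge Z\ge D(t)+\mu m\,(t-D(t))-2/N\ge g_\sigma(t)-2/N.$$
If $\sigma>0$, then $\mu m\le\sigma$, and
$$h(B)+k\mu\ge Z+\sigma\ge(1-\sigma)D(t)+\sigma-2/N\ge g_\sigma(t)-2/N.$$
In both cases, Lemma 5 shows that the output has value at least $\rho(\sigma)-3/N$. The failure probability is at most $2/N$, so the expected value is at least $\rho(\sigma)-5/N\ge\rho(\sigma)-\epsilon$. ∎

**Contrasting Signed Sharpness with Greedy and Curvature.** Let $V=O\cup M$, with $O$ and $M$ disjoint and of size $k\ge3$. Define
$$f(S)=\begin{cases}|S|&\text{if }S\cap M=\emptyset,\\2-k(|S\cap M|-1)&\text{otherwise.}\end{cases}$$
The marginal of an element of $O$ is $1$ until $S$ meets $M$, and $0$ afterwards. The marginal of an element of $M$ is $2-|S|$ until then, and $-k$ afterwards. Thus $f$ is submodular and $0$-sharp, with $\mathrm{OPT}=k$.

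Greedy first takes some $a\in M$ and ends with value at most $2$. No addition, deletion or swap improves $\{a\}$. The trajectory curvature of Chen and Kuhnle is at least $1-f_O(a)/f(\{a\})=k/2$, so their guarantee is at most $2/k$. Theorem 1 guarantees $0.276-\epsilon$.

## 3 Analysis of the Hard Instances

We first construct a function $F(x,y)$ in which $x$ measures elements of a hidden optimal set and $y$ measures other elements. Fix $\tau<1$, and put $g=g_\tau$ and $K=(1-\tau)\varphi^2$. On $[0,1]\times[0,\infty)$ define
$$\omega(x,y)=\min\{1,\max\{1-y,\varphi x\}\}^{\varphi},\qquad F(x,y)=x+g(y)-K\int_0^x\!\!\int_0^y\omega(\xi,\zeta)\,d\zeta\,d\xi.$$

**Lemma 6.** The function $F$ is continuously differentiable, and:

1. $F_x$ and $F_y$ are non-increasing in both variables.
2. $F_x(0,y)=F_y(0,y)=g'(y)$.
3. $F_x(x,y)\ge\tau$ whenever $x+y\le1$.
4. $F(x,y)=x+y-Kxy$ whenever $x\ge\kappa$.

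*Proof.* Put $z=(1-y)_+$. Since $\kappa^2=1/(\varphi+1)$ and $\tau+K\kappa^2=1$, we have $g'(y)=\tau+K\kappa^2z^{\varphi+1}$. Direct computation gives
$$F_x=1-K\int_0^y\omega(x,\zeta)\,d\zeta,\qquad F_y=\begin{cases}\tau+Kz^\varphi(\kappa^2z-x),&x\le\kappa z,\\\tau-K\kappa^3(\varphi x)^{\varphi+1},&\kappa z\le x\le\kappa,\\1-Kx,&x\ge\kappa.\end{cases}$$
Items 2 and 4 follow, using $F(x,0)=x$.

For item 1, the mixed derivative is $-K\omega\le0$. The function $F_x$ is non-increasing in $x$ because $\omega$ is non-decreasing in $x$. The first expression for $F_y$ has $z$-derivative $Kz^{\varphi-1}(z-\varphi x)\ge0$, and the other two do not depend on $z$. So $F_y$ is non-increasing in $y$.

For item 3, it suffices to show $\int_0^{1-x}\omega(x,\zeta)\,d\zeta\le\kappa^2$. For $x\ge\kappa$ the integral is $1-x\le\kappa^2$. For $x\le\kappa$ it equals
$$\int_x^1\max\{u,\varphi x\}^\varphi\,du=\kappa x(\varphi x)^\varphi+\kappa^2\big(1-(\varphi x)^{\varphi+1}\big)=\kappa^2.\qquad∎$$

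**Observation 1.** The golden ratio comes from the two cancellations in this proof. Suppose we used the kernel $\max\{1-y,bx\}^a$, with $g''(y)=-K(1-y)_+^a$. Then $F_y$ is independent of $y$ beyond the line $bx=1-y$ exactly when $a=b$. The derivative $F_x$ is constant along $x+y=1$, for $x\le1/b$, exactly when $(b-1)(a+1)=b$. Together these give $b^2=b+1$.

*Proof of Theorem 2.* Choose $\tau\in(\sigma,1)$ with $\rho(\tau)\le\rho(\sigma)+\epsilon/2$. We then take $\eta>0$ sufficiently small, and finally $k$ sufficiently large. For a $k$-set $O\subseteq V$, define
$$G(a,b)=F\big((a-\eta)_+,\ b+\min\{a,\eta\}\big),\qquad f_0(S)=G\Big(\frac{|S\cap O|}{k},\frac{|S\setminus O|}{k}\Big).$$
With $\Lambda=4\max_S|f_0(S)|$, the instance is
$$f(S)=\begin{cases}f_0(S),&|S|\le3k,\\-\Lambda(|S|-3k)^2,&|S|>3k.\end{cases}$$

**Submodularity.** By item 2 of Lemma 6, $\nabla G(a,b)$ equals $\nabla F$ at the point displayed in the definition of $G$. That point is non-decreasing in $(a,b)$, so $f_0$ is submodular by item 1.

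Now consider a second difference $f(S+e+e')-f(S+e)-f(S+e')+f(S)$. If $|S|\le3k-2$, it is that of $f_0$. Otherwise, the term $-\Lambda(|S|-3k)_+^2$ contributes at most $-\Lambda$, and the values of $f_0$ contribute at most $\Lambda$. So $f$ is submodular.

**The optimum.** A feasible set corresponds to a point $(x,y)$ of the triangle $x+y\le1$ with $x=0$ or $y\ge\eta$. On this triangle $F(x,y)\le x+g(y)<1$, except at $(1,0)$.

Let $r=\min\{\kappa^2,1/K\}$. By compactness, $F\le1-\gamma$ on the part of the triangle with $x\le1-r$, for some $\gamma>0$ independent of $\eta$. If $x>1-r$ and $y\ge\eta$, then $y<r$, and item 4 gives
$$F(x,y)\le F(1-y,y)=1-Ky(1-y)\le1-K\eta(1-\eta).$$
For $\eta<\min\{r,\gamma/K\}$, it follows that $O$ is optimal and
$$\mathrm{OPT}=F(1-\eta,\eta)=1-K\eta(1-\eta).$$

**Sharpness.** Let $|S|\le k$ and $e\in O\setminus S$. Then $kf_S(e)$ is an average of $F_x$ over points with $x+y\le1+1/k$. By item 3 and $|F_{xy}|\le K$, it is at least $\tau-K/k$. Since $\sigma\,\mathrm{OPT}\le\sigma+|\sigma|K\eta$, we get $kf_S(e)\ge\sigma\,\mathrm{OPT}$ for small $\eta$ and large $k$. Summing over $e$ proves (2).

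**Queries.** Choose an integer $C$ with $C^\eta\ge32$. Let $n=Ck$, and draw $O$ uniformly at random. Call $S$ *revealing* if $|S|\le3k$ and $|S\cap O|>\eta k$. A union bound over the subsets of $S$ of size $\lceil\eta k\rceil$ shows that a fixed set is revealing with probability at most
$$2^{3k}C^{-\eta k}\le4^{-k}.$$
On sets that are not revealing, $f$ agrees with a reference function that does not depend on $O$. Its value is $g(|S|/k)$ for $|S|\le3k$, and $-\Lambda(|S|-3k)^2$ otherwise.

Fix the random choices of the algorithm and run it on the reference function, for at most $2^k$ queries. Except with probability $(2^k+1)4^{-k}$ over $O$, neither its queries nor its output are revealing. In that event the run on $f$ is identical, and its output has value at most $\max_{[0,1]}g=\rho(\tau)$. By averaging, there is a set $O$ for which
$$\mathbb Ef(S)\le\rho(\tau)+(2^k+1)4^{-k}.$$
For small $\eta$ and large $k$, this is at most $(\rho(\sigma)+\epsilon)\mathrm{OPT}$. ∎

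## 4 Extensions

### 4.1 When Monotonicity Adds Nothing

**Proposition 1.** For $1/\varphi\le\sigma<1$, the instances in Theorem 2 can be chosen monotone. In this range, monotone functions and functions of arbitrary sign therefore have the same optimal ratio.

*Proof.* Use $\bar f=\min\{f_0,1\}$ in place of $f$. Since $\tau>\kappa$, we have $K<1$, so $F_y\ge1-K>0$ and $F(1,y)\ge1$. The function $\min\{F(\cdot,y),1\}$ is concave and attains its maximum at $x=1$, so it is non-decreasing. Hence $\bar f$ is monotone.

The marginal $\bar f_S(e)$ is $0$ if $f_0(S)\ge1$, and $\min\{(f_0)_S(e),\,1-\bar f(S)\}$ otherwise. It is non-negative and non-increasing in $S$, so $\bar f$ is submodular.

All marginals of $f_0$ are at most $1/k$. For large $k$, we thus have $f_0\le\mathrm{OPT}+1/k<1$ on sets of size at most $k+1$. So the optimum and the sharpness are unchanged. A set of size above $3k$ has $y\ge2$, and $g(y)\ge2\tau>1$, so its value is $1$ for every $O$. The query argument applies with the reference function $\min\{g(|S|/k),1\}$. ∎

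### 4.2 Matroid Constraints

Consider a loopless matroid of rank $k$, given by an independence oracle. Let $S^*$ and $\mathrm{OPT}$ refer to its independent sets. We still require (2) for all sets of size at most $k$.

**Theorem 3.** For $\sigma\le0$, Theorem 1 holds under any such matroid constraint, and the ratio $\rho(\sigma)$ is optimal over this class of constraints.

*Proof.* Restrict Step 1 to the $m$-sets whose non-dummy part is independent, and replace Complete$(B)$ by $B$. These $m$-sets are the bases of a matroid, namely a truncation of the direct sum with the free matroid on the dummies.

By Brualdi (1969), for any two bases $A$ and $O$ there is a bijection $a_i\mapsto o_i$ from $A\setminus O$ to $O\setminus A$ such that every $A-a_i+o_i$ is a base. Lemma 4 holds for any pairing, and this one gives $\Delta\le\mathrm{OPT}/N$. For $\sigma\le0$, the proof of Theorem 1 bounds the value of $B\subseteq A$ itself, which is independent. Optimality follows from Theorem 2. ∎

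### 4.3 Other Exponents

**Corollary 1.** Let $c\ge1$ and $\theta\in(0,1]$. For submodular functions of arbitrary sign that satisfy (1), the optimal polynomial-query ratio lies between
$$\frac{5-\sqrt5}{10}\qquad\text{and}\qquad\frac{5-\sqrt5}{10}+\frac{5+\sqrt5}{10}\,c^{-1/\theta}.$$

*Proof.* Condition (1) implies $0$-sharpness. It is implied by $c^{-1/\theta}$-sharpness, because $u^{1/\theta}\le u$ on $[0,1]$. Apply Theorems 1 and 2. ∎

Thus (1) yields a constant factor for all parameter values, without monotonicity. The upper bound is exact at $\theta=1$, and the two bounds meet as $c^{1/\theta}\to\infty$. The exact ratio for fixed $\theta<1$ remains open.
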